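# An Elementary Proof of the Validity Condition for Multi-Source Transfer Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic requirement on a transfer covariance function is that its Gram matrices be positive semi-definite. Wei et al. (2017) proved that scaling each source-target block by its own coefficient meets this requirement exactly when the coefficients share one value in $[-1,1]$. In this paper, we derive their theorem in a few lines from the definition of positive semi-definiteness. Necessity follows by testing the all-ones matrix, and sufficiency by changing the sign of the target coordinates. The proof covers any number of sources and any block sizes, and it invokes no theorem of matrix analysis.

## 1. Introduction

*Multi-source transfer regression* (*MSTR*) uses data from several *source* domains to improve prediction in a *target* domain with few labels. A *Gaussian process* (*GP*) can control this transfer through its covariance function. A natural design multiplies the covariances between the $i$-th source and the target by a *Source-Target* (*S-T*) similarity coefficient $\lambda_i$, and leaves all other covariances unchanged. This gives the *multi-source transfer covariance function* ($TC_{MS}$).

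Theorem 1 of Wei et al. (2017) shows that this design cannot distinguish the sources: it is always valid if and only if $\lambda_1=\dots=\lambda_N$ and $|\lambda_i|\le 1$. Their proof of necessity works with Schur complements and the blocks of a generalized inverse. For sufficiency, they invoke a theorem of Cao et al. (2010).

We show that both directions can be read off one expansion of the quadratic form. The argument needs no inverse, determinant, factorization or product theorem, and it proves the single-source theorem along the way. We then observe that the same test for necessity applies to any fixed nonzero continuous covariance function, even with distinct inputs and noisy observations.

## 2. Related Work

The closest work is that of Wei et al. (2017), to whom the theorem is due. It extends the result of Cao et al. (2010) that, for one source, a coefficient in $[-1,1]$ gives a valid covariance function. The multi-source result reappears in (Wei et al., 2021), and richer transfer covariance functions are studied in (Wei et al., 2020; 2023a; 2023b). We have not examined the proofs in these four later articles.

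Another line of work comes from multi-task learning, where a base covariance is multiplied by a positive semi-definite matrix of task similarities (Bonilla et al., 2008; Álvarez et al., 2012; Tighineanu et al., 2022). Such models are valid by the Schur product theorem, which says that the entrywise product of positive semi-definite matrices is positive semi-definite (Schur, 1911; Horn & Johnson, 2013). This standard viewpoint yields the shortest other proof that we know, so we include it in the comparison of Section 5.

Both devices in our proof are classical. The all-ones matrix is the usual test of whether an entrywise multiplier preserves positivity. Sign changes are the usual way to shrink off-diagonal blocks by averaging, as in the treatment of pinchings in (Bhatia, 2000). Our contribution is only to show that these two devices settle the theorem by themselves.

## 3. Problem Statement

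Let $\mathcal S_1,\dots,\mathcal S_N$ be the sources, with $N\ge1$, and let $\mathcal T$ be the target. Each domain has an arbitrary positive number of points. A real symmetric matrix $\mathbf K$ is *positive semi-definite* (*PSD*) if $\mathbf v^{\mathsf T}\mathbf K\mathbf v\ge0$ for every real vector $\mathbf v$. A covariance matrix is any *PSD* matrix, possibly singular. We write $\mathbf 1$ for an all-ones vector and $\mathbf e_i$ for the $i$-th coordinate vector.

Partition $\mathbf K$ by domain, and let $\mathbf K_{\mathcal{SS}}$ be its submatrix on all the source points. For real $\lambda_1,\dots,\lambda_N$, the function $TC_{MS}$ replaces $\mathbf K$ by

$$
\mathbf K_*=\begin{bmatrix}
\mathbf K_{\mathcal S_1\mathcal S_1}&\cdots&\mathbf K_{\mathcal S_1\mathcal S_N}&\lambda_1\mathbf K_{\mathcal S_1\mathcal T}\\
\vdots&&\vdots&\vdots\\
\mathbf K_{\mathcal S_N\mathcal S_1}&\cdots&\mathbf K_{\mathcal S_N\mathcal S_N}&\lambda_N\mathbf K_{\mathcal S_N\mathcal T}\\
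\lambda_1\mathbf K_{\mathcal T\mathcal S_1}&\cdots&\lambda_N\mathbf K_{\mathcal T\mathcal S_N}&\mathbf K_{\mathcal{TT}}
\end{bmatrix}.
$$

We partition vectors in the same way, as $\mathbf v=(\mathbf u,\mathbf w)$ with source part $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$ and target part $\mathbf w$. The problem is to find the coefficients for which $\mathbf K_*$ is always *PSD*.

## 4. Validity of the Transfer Covariance Function

In this section, we first prove the theorem, and then consider a fixed covariance function with noise.

### 4.1. Validity Condition for Multiple Sources

**Theorem 1** (Wei et al., 2017)**.** *The matrix $\mathbf K_*$ is PSD for every PSD matrix $\mathbf K$ if and only if $\lambda_1=\dots=\lambda_N$ and $|\lambda_i|\le1$.*

*Proof.* Put $a=\mathbf u^{\mathsf T}\mathbf K_{\mathcal{SS}}\mathbf u+\mathbf w^{\mathsf T}\mathbf K_{\mathcal{TT}}\mathbf w$ and $b_i=\mathbf u_i^{\mathsf T}\mathbf K_{\mathcal S_i\mathcal T}\mathbf w$, so that

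$$
\mathbf v^{\mathsf T}\mathbf K_*\mathbf v=a+2\sum\nolimits_i\lambda_ib_i. \tag{1}
$$

*Necessary condition:* Take the *PSD* matrix $\mathbf K=\mathbf 1\mathbf 1^{\mathsf T}$. Given $\mathbf s\in\mathbb R^N$, let $t=\sum_i\lambda_is_i$. Choose each $\mathbf u_i$ with entry sum $s_i$, and $\mathbf w$ with entry sum $-t$. Then $a=(\sum_is_i)^2+t^2$ and $b_i=-s_it$, so eq. (1) becomes

$$
\mathbf v^{\mathsf T}\mathbf K_*\mathbf v=\Big(\sum\nolimits_is_i\Big)^2-\Big(\sum\nolimits_i\lambda_is_i\Big)^2. \tag{2}
$$

This equals $1-\lambda_i^2$ at $\mathbf s=\mathbf e_i$, and $-(\lambda_i-\lambda_j)^2$ at $\mathbf s=\mathbf e_i-\mathbf e_j$. Both values must be nonnegative, so $|\lambda_i|\le1$ and $\lambda_i=\lambda_j$.

*Sufficient condition:* Let $\mathbf K$ be *PSD*, let every $\lambda_i$ equal $\lambda\in[-1,1]$, and put $b=\sum_ib_i$. The quadratic form of $\mathbf K$ takes the values $a\pm2b$ at $(\mathbf u,\pm\mathbf w)$, so both are nonnegative. By eq. (1), $\mathbf v^{\mathsf T}\mathbf K_*\mathbf v=a+2\lambda b$ lies between them, and is nonnegative too. □

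The proof also explains why the coefficients must coincide. Since $TC_{MS}$ leaves the source-source blocks unscaled, it treats two sources at the same input as perfectly correlated. Their difference, which is the test $\mathbf s=\mathbf e_i-\mathbf e_j$, has variance zero. Its covariance with the target is proportional to $\lambda_i-\lambda_j$ and therefore has to vanish.

### 4.2. Fixed Covariance Functions and Noise

One may ask whether necessity depends on allowing a matrix as degenerate as $\mathbf 1\mathbf 1^{\mathsf T}$. It does not. Replacing it by the positive definite matrix $\mathbf 1\mathbf 1^{\mathsf T}+\varepsilon\mathbf I$ adds only $\varepsilon\|\mathbf v\|^2$ to eq. (2), so a negative value stays negative for small $\varepsilon>0$.

The test also survives fixing the base covariance function and adding noise. Let $\boldsymbol\Sigma$ be the diagonal matrix with entry $\sigma^2_{\mathcal S_i}$ at each point of $\mathcal S_i$ and $\sigma^2_{\mathcal T}$ at each point of $\mathcal T$.

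**Proposition 1.** *Fix a continuous covariance function $k$ on $\mathbb R^d$ with $\kappa=k(\mathbf x_0,\mathbf x_0)>0$ for some $\mathbf x_0$, and fix any noise variances. If the coefficients violate the condition of Theorem 1, then there is a data set with pairwise distinct inputs whose Gram matrix $\mathbf K$ under $k$ makes $\mathbf K_*+\boldsymbol\Sigma$ fail to be PSD.*

*Proof.* Choose $\mathbf s$ of the form $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$ such that the right side of eq. (2) is a negative number $q$, and let $t=\sum_i\lambda_is_i$. Place $m$ copies of $\mathbf x_0$ in each domain, so that $\mathbf K=\kappa\mathbf 1\mathbf 1^{\mathsf T}$. With $\mathbf u_i=(s_i/m)\mathbf 1$ and $\mathbf w=-(t/m)\mathbf 1$, eq. (2) gives

$$
\mathbf v^{\mathsf T}(\mathbf K_*+\boldsymbol\Sigma)\mathbf v=\kappa q+\frac1m\Big(\sum\nolimits_i\sigma^2_{\mathcal S_i}s_i^2+\sigma^2_{\mathcal T}t^2\Big).
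$$

Fix $m$ so large that this is negative. With $\mathbf v$ fixed, the left side is continuous in the inputs. It therefore stays negative under a sufficiently small perturbation that makes them pairwise distinct. □

In particular, Proposition 1 applies to the squared exponential covariance function used in the experiments of Wei et al. (2017).

## 5. Comparison with Other Proofs

### 5.1. Proof by Schur Complements

Wei et al. (2017) apply the generalized Schur complement criterion to both $\mathbf K$ and $\mathbf K_*$. They expand the four resulting conditions in the blocks of a generalized inverse of $\mathbf K_{\mathcal{SS}}$ and combine them in pairs. Equality of the coefficients is then inferred from the fact that their eq. (8) holds for all $\mathbf K$. That identity is automatic when $\mathbf K_{\mathcal{SS}}$ is invertible, so the inference calls for a singular example, which is left implicit. Sufficiency is cited from Cao et al. (2010).

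Our proof starts from such an example, and the Schur complements then become unnecessary. The sign change replaces the cited theorem.

### 5.2. Proof by the Schur Product Theorem

The multi-task viewpoint uses the coefficient matrix

$$
\mathbf B=\begin{bmatrix}\mathbf 1\mathbf 1^{\mathsf T}&\boldsymbol\lambda\\ \boldsymbol\lambda^{\mathsf T}&1\end{bmatrix},\qquad \boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)^{\mathsf T},
$$

and proceeds in four steps.

1. Write $\mathbf K_*$ as the entrywise product of $\mathbf K$ and $\mathbf P\mathbf B\mathbf P^{\mathsf T}$, where the zero-one matrix $\mathbf P$ assigns points to domains.
2. Use the Schur product theorem and the all-ones test to show that $\mathbf K_*$ is always *PSD* exactly when $\mathbf B$ is *PSD*.
3. For necessity, compute the principal minors $1-\lambda_i^2$ and $-(\lambda_i-\lambda_j)^2$ of $\mathbf B$.
4. For sufficiency, write $\mathbf B=\mathbf z\mathbf z^{\mathsf T}+(1-\lambda^2)\mathbf e_{N+1}\mathbf e_{N+1}^{\mathsf T}$ with $\mathbf z=(1,\dots,1,\lambda)^{\mathsf T}$.

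This route is already short, but it rests on the Schur product theorem, whose usual proofs in turn use a spectral or rank-one decomposition. Our proof shares the all-ones test with it. The single identity (2) replaces the two minors. The fact that a number between two nonnegative numbers is nonnegative replaces the product representation, the product theorem and the decomposition of $\mathbf B$.

## 6. Conclusions

We have given a self-contained proof of the theorem of Wei et al. (2017) that $TC_{MS}$ is always valid exactly when its *S-T* coefficients share one value in $[-1,1]$. One test matrix proves necessity and one sign change proves sufficiency. The same test shows that the restriction remains in force for a fixed nonzero continuous covariance function with distinct inputs and fixed noise variances.
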